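\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\Pi_{\mathcal{P}}}
\newcommand{\PK}{\Pi_{\mathcal{K}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\graph}{graph}

\begin{document}

\title{\bf Provably convergent end-to-end training through averaged unrolled ADMM layers with degenerate semi-algebraic convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
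\maketitle

\begin{abstract}
Convex constraints are often imposed on a deep neural network by running finitely many steps of a projection solver and differentiating through them. The standard guarantees for this practice ask the solver to contract near its limit, which is impossible when the Lagrange multipliers are not unique or do not exist. We remove this requirement for the alternating direction method of multipliers (ADMM). Let the constraints be fixed, feasible and semi-algebraic, or more generally definable with a H\"older error bound, and let the layer return the mean of a fixed final fraction of its iterates. We prove that the backpropagated Jacobians are bounded uniformly in the depth and the input, and that their limits, taken at every input, form a conservative mapping for the exact projection. Outside a lower-dimensional set they converge to the true Jacobian at a polynomial rate. As a consequence, for definable networks, under standard parameter conditions and bounded iterates, every cluster point of Adam is critical, in the conservative sense, for the exactly constrained network, however slowly the depth tends to infinity. For linear constraints, boundedness and conservativity also hold without averaging. For second-order cone constraints they do not: the Jacobian of the $k$th iterate can grow like $\sqrt{k}$, even under Slater's condition.
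\end{abstract}

\section{Introduction}

Many deep neural networks (DNNs) have layers whose outputs must be portfolio weights, doubly stochastic matrices, correlation matrices or admissible controls. Such requirements take the form
\begin{equation}\label{eq:set}
\cP:=\{y\in\R^n ~|~ Ay\in\cK\},
\end{equation}
where $A\in\R^{d\times n}$ is arbitrary and $\cK\subseteq\R^d$ is a closed convex set with an inexpensive projection $\PK$. Typically $\cK$ is a product of boxes and of translated second-order, semidefinite or exponential cones. The constraints are enforced by the projection layer
\begin{equation}\label{eq:proj}
\PP(x):=\underset{y\in\cP}{\arg\min}~\tfrac12\|y-x\|^2 .
\end{equation}
This mapping is nonsmooth and rarely has a closed form. There are two main ways to backpropagate through it.

The first solves \eqref{eq:proj} and differentiates its optimality conditions \cite{optnet,cvxlayers}. Its usual justification needs a nonsingular linearized system \cite{blps}. For polyhedral sets, Yang, Gu and Yuan \cite{ygy} dispensed with this condition. They showed that the HS-Jacobian of Han and Sun \cite{hs} is a conservative mapping in the sense of Bolte and Pauwels \cite{bp}, and they deduced the convergence of Adam \cite{adam} from the analysis in \cite{xiao}. Their theorem assumes an exact forward pass, and they leave more general constraints for future work.

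The second way is unrolling. One replaces $\PP$ by $k$ steps of a solver and applies automatic differentiation (AD); see \cite{oshin,liuhu} for recent layers built on splitting methods. This needs neither an exact solve nor an active set. But it differentiates a different network for every $k$, and convergence of functions does not imply convergence of their derivatives. The classical positive result is due to Gilbert \cite{gilbert}. The closest work to ours is that of Bolte, Pauwels and Vaiter \cite{bpv}, who proved that the AD Jacobians of a nonsmooth iteration approach a conservative mapping when the iteration is a strict contraction near a unique fixed point. Mehmood and Ochs \cite{mo22,mo24} treat partly smooth and time-varying iterations, again with a local contraction. Pauwels and Vaiter \cite{pv} treat the Sinkhorn algorithm, which is smooth and converges linearly. Schechtman \cite{schechtman} obtains conservative limits for definable families of functions, but the iterates of an algorithm do not in general form such a family.

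Contraction is a serious restriction for projection layers. The fixed points of ADMM for \eqref{eq:proj} are in bijection with the Lagrange multipliers. For the Birkhoff polytope with its row, column and sign constraints, the multipliers are not unique on an open set of inputs. For conic constraints they may not exist, and then the state of the solver is unbounded. Moreover, a result for almost every fixed input would not suffice for training, because the input of the layer moves with the parameters and may approach a kink while the depth grows.

In this paper we show that ADMM needs no contraction once its output is averaged. The contributions are the following.
\begin{enumerate}
\item For every feasible semi-algebraic constraint \eqref{eq:set}, with no constraint qualification, the AD Jacobians of a layer that averages a fixed final fraction of its iterates are uniformly bounded. Their graphical outer limit is a conservative mapping for $\PP$. The same holds for definable constraints with a H\"older error bound, such as strictly feasible exponential cone constraints (Theorem~\ref{thm:cons}).
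\item Outside a lower-dimensional set, these Jacobians converge to the Jacobian of $\PP$ at the rate $O(k^{-b})$. Under Slater's condition, any $b<1/2$ is admissible (Theorems~\ref{thm:est} and~\ref{thm:cons}).
\item For definable networks with such layers, and under the step size and bounded-iterate conditions of \cite{ygy,xiao}, Adam approaches the conservative critical set of the \emph{exactly} constrained loss for every depth schedule tending to infinity (Theorem~\ref{thm:adam}).
\item For linear constraints, differentiated with the Clarke Jacobian or the HS-Jacobian of $\PK$, the last iterate already has bounded Jacobians and a conservative limit (Theorem~\ref{thm:poly}). For a second-order cone and a half-line this fails (Proposition~\ref{prop:ex}).
\end{enumerate}

The proof compares the AD recursion with a slowly varying approximate solution of the linearized optimality conditions. The model for this is Mostowski's theory of Lipschitz stratified vector fields \cite{mostowski,nv}, whose stratifications were recently used for the subgradient method in \cite{laisong}. Lipschitz stratifications need not exist once the exponential function is allowed \cite{nv}. We instead build the approximate solution at a bounded number of iterates at a time, and join the pieces by the finiteness principle of Fefferman and Shvartsman \cite{fs}.

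Section~2 studies one layer, Section~3 studies training, and Section~4 gives the counterexample. The cited tools and the proofs of the theorems are in the appendices.

\section{The unrolled Jacobian of the projection layer over a convex set}

We first define the unrolled layer. We then relate its Jacobians to the directional derivative of $\PP$, prove conservativity, and specialize to linear constraints. Throughout, ``definable'' refers to a fixed o-minimal expansion of the real field, such as $\R_{\exp}$. Vector norms are Euclidean and matrix norms are spectral.

\subsection{The definition of the unrolled Jacobian}

\begin{assumption}\label{as:set}
The set $\cK$ is closed, convex and definable, and $\cP\ne\varnothing$. There is $\alpha\in(0,1]$ such that every bounded subset of $\R^n$ admits a constant $c$ for which
\[
\dist(y,\cP)\le c\,\dist(Ay,\cK)^{\alpha}\quad\text{on that subset.}
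\]
\end{assumption}

For semi-algebraic $\cK$ the error bound is automatic, by the {\L}ojasiewicz inequality \cite[Theorem 2.6.6]{bcr}. It holds with $\alpha=1$ if $\cK$ is polyhedral, or if the range of $A$ meets the relative interior of $\cK$, which is Slater's condition \cite{bbl}.

Put $H:=(I+A^\top A)^{-1}$ and
\[
Y(z,x):=H\big(x+A^\top(2\PK(z)-z)\big),\qquad R(z,x):=AY(z,x)-\PK(z).
\]
ADMM with relaxation parameter $\rho\in(0,2)$, applied to \eqref{eq:proj} with the splitting $Ay=s\in\cK$, has the Douglas--Rachford form \cite{eb}
\begin{equation}\label{eq:admm}
y_j=Y(z_j,x),\qquad r_j=R(z_j,x),\qquad z_{j+1}=z_j+\rho r_j .
\end{equation}
Its slack variable is $s_j=\PK(z_j)$ and its multiplier is $\lambda_j=z_j-s_j$. A general penalty parameter amounts to rescaling $A$ and $\cK$. Proximal and linearized ADMM are obtained by appending rows to $A$ and a free factor to $\cK$, as in \cite{ov}. Neither change affects Assumption~\ref{as:set}.

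The only nonsmooth operation in \eqref{eq:admm} is $\PK$. We allow the following rules for differentiating it.

\begin{assumption}\label{as:V}
The mapping $\cV:\R^d\rightrightarrows\R^{d\times d}$ is definable and conservative for $\PK$. Its values consist of symmetric matrices $V$ with $0\preceq V\preceq I$.
\end{assumption}

The Clarke Jacobian $\partial_C\PK$ always qualifies, because $\PK$ is the nonexpansive gradient of a convex function. For polyhedral $\cK$, so does the HS-Jacobian $\partial_{HS}\PK$ \cite{ygy}. Given a seed $Z_0\in\R^{d\times n}$ and arbitrary choices $V_j\in\cV(z_j)$, AD of \eqref{eq:admm} is the recursion
\begin{equation}\label{eq:ad}
J_j=H\big(I+A^\top(2V_j-I)Z_j\big),\qquad Z_{j+1}=Z_j+\rho(AJ_j-V_jZ_j).
\end{equation}
Reverse mode AD evaluates products with the transposes of the same matrices.

To define the layer, fix an affine start $z_0=Z_0x+z^\circ$ and window lengths $\ell_k\in\{1,\dots,k\}$. The layer of depth $k$ and its \emph{unrolled Jacobian} are
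\[
\Pi^k(x):=\frac1{\ell_k}\sum_{j=k-\ell_k}^{k-1}y_j,\qquad
\cJ^k(x):=\Big\{\frac1{\ell_k}\sum_{j=k-\ell_k}^{k-1}J_j ~\Big|~ V_j\in\cV(z_j)\text{ for all }j\Big\}.
\]
The choice $\ell_k=1$ returns the last iterate. Since the input changes during training, the relevant limit is the graphical outer limit
\begin{equation}\label{eq:limit}
\cJ^\infty(x):=\Big\{\lim_{i\to\infty}J^{(i)} ~\Big|~ k_i\to\infty,\ x^{(i)}\to x,\ J^{(i)}\in\cJ^{k_i}(x^{(i)})\Big\}.
\end{equation}

\subsection{The connection between the unrolled Jacobian and the directional derivative}

A \emph{stratification} of $\R^n$ is a finite partition into definable $C^1$ manifolds, called strata. We write $T_x$ for the tangent space at $x$ of the stratum containing $x$. The projection is definable and Lipschitz, so its directional derivative $\PP'(x;h)$ always exists. Our main estimate says that AD recovers this derivative in mean square along the strata, uniformly for nearby inputs. It is proved in Appendix~\ref{app:est}.

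\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:set} and~\ref{as:V} hold, and let $0<b<\alpha/(4-2\alpha)$. There is a stratification of $\R^n$ with the following property. For every $x\in\R^n$, $h\in T_x$, $\delta>0$ and $B>0$, there are a constant $C$ and a neighborhood $U$ of $x$ such that
\begin{equation}\label{eq:main}
\Big(\frac1k\sum_{j=0}^{k-1}\|J_jh-\PP'(x';h)\|^2\Big)^{1/2}\le\delta+Ck^{-b}
\end{equation}
for all $k\ge1$ and every run of \eqref{eq:admm}--\eqref{eq:ad} with input $x'\in U$ and $\|z_0\|,\|Z_0\|\le B$. If the stratum of $x$ is open, one may take $\delta=0$.
\end{theorem}

The theorem does not assume that \eqref{eq:admm} has a fixed point, nor that the sequences $\{z_j\}$ and $\{Z_j\}$ are bounded.

\subsection{The conservativity of the limiting Jacobian}

An absolutely continuous curve is tangent to the strata at almost every time. Theorem~\ref{thm:est} therefore controls exactly the directions that occur in the chain rule, and we obtain our central result. The details are in Appendix~\ref{app:cons}.

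\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:set} and~\ref{as:V} hold, and suppose that $\ell_k\ge\nu k$ for some $\nu>0$ and all $k$.
\begin{enumerate}
\item $\Pi^k\to\PP$ uniformly on bounded sets, and $\|J\|^2\le\nu^{-1}\big(1+\|Z_0\|^2/(\rho k)\big)$ for all $k$, $x$ and $J\in\cJ^k(x)$.
\item $\cJ^\infty$ is a conservative mapping for $\PP$, and it is contained in a definable conservative mapping for $\PP$.
\item For each $0<b<\alpha/(4-2\alpha)$, there is a closed definable set of dimension less than $n$ outside which $\PP$ is differentiable and, locally uniformly,
\[
\sup_{J\in\cJ^k(x)}\|J-\PP'(x)\|=O(k^{-b}).
\]
\end{enumerate}
\end{theorem}

We do not claim that $\cJ^\infty$ is itself definable. The inclusion in the second statement is what the analysis of Adam needs.

\subsection{The case of linear constraints}

For polyhedral $\cK$ we allow every rule contained in the convex hull of the HS-Jacobian. This includes the Clarke Jacobian \cite{hs}. No restriction on the window is then needed for conservativity. The proof is in Appendix~\ref{app:poly}.

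\begin{theorem}\label{thm:poly}
Let $\cK$ be polyhedral and $\cP\ne\varnothing$. Let $\cV$ satisfy Assumption~\ref{as:V} and $\cV\subseteq\conv\partial_{HS}\PK$. For any window lengths, including $\ell_k=1$, the sets $\cJ^k(x)$ are bounded uniformly in $k$ and $x$, and $\cJ^\infty$ is a conservative mapping for $\PP$. If $\ell_k\to\infty$, then $\cJ^\infty$ is contained in a definable conservative mapping for $\PP$.
\end{theorem}

\section{An unrolling based backpropagation algorithm for training convexly constrained DNNs}

We now pass from one layer to a network with any number of projection layers.

\subsection{The automatic differentiation fields of a DNN}

Consider the training problem
\begin{equation}\label{eq:loss}
\min_{\theta\in\R^p}\ \varphi(\theta):=\frac1N\sum_{i=1}^N\varphi_i(\theta),
\end{equation}
where each $\varphi_i$ is given by a finite directed acyclic computational graph with \emph{exact} projection layers.

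\begin{assumption}\label{as:net}
Each node of the graph is of one of two types.
\begin{enumerate}
\item A locally Lipschitz definable mapping, differentiated by a definable conservative mapping, such as its Clarke Jacobian.
\item A projection \eqref{eq:proj} whose data $(A,\cK)$ may depend on the node and on $i$, but not on $\theta$. Its unrolled version satisfies the hypotheses of Theorem~\ref{thm:cons}, or those of Theorem~\ref{thm:poly} with $\ell_k\to\infty$.
\end{enumerate}
\end{assumption}

Let $\cD_i^k(\theta)$ be the set of outputs of backpropagation when every projection node is replaced by $\Pi^k$ and differentiated by $\cJ^k$. This is what an implementation computes. Let $\cD_i^\infty(\theta)$ be the set of outputs when the forward pass uses $\PP$ and the backward pass uses $\cJ^\infty$. Put
\[
\cD^k(\theta):=\frac1N\conv\Big(\sum_{i=1}^N\cD_i^k(\theta)\Big),\qquad k\in\{1,2,\dots,\infty\}.
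\]
We call $\theta$ a \emph{$\cD^k$-critical point} if $0\in\cD^k(\theta)$. By Theorems~\ref{thm:cons} and~\ref{thm:poly} and Lemma~\ref{lem:bp}, $\cD^\infty$ is a conservative field for $\varphi$ that is contained in a definable one. In particular, it equals $\{\nabla\varphi\}$ outside a definable set of dimension less than $p$. As in \cite{bp,ygy}, criticality on that exceptional set can be weaker than Clarke criticality.

\subsection{The convergence of training DNNs by unrolled backpropagation}

We use the form of Adam studied in \cite{xiao,ygy}. At step $t$, draw $i_t$ uniformly from $\{1,\dots,N\}$, independently of the past. Compute $g_t\in\cD_{i_t}^{k_t}(\theta_t)$ with depth $k_t$, and set
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=(1-\tau_1\eta_t)m_t+\tau_1\eta_tg_t,\\
v_{t+1}&=(1-\tau_2\eta_t)v_t+\tau_2\eta_t\,g_t\odot g_t,\\
\theta_{t+1}&=\theta_t-\eta_t(\varsigma_{v,t}v_{t+1}+\varepsilon)^{-1/2}\odot\varsigma_{m,t}m_{t+1}.
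\end{aligned}
\end{equation}
Powers and the product $\odot$ act coordinatewise.

\begin{assumption}\label{as:adam}
\begin{enumerate}
\item $g_t=\chi_t(\theta_t,i_t)$, where $\chi_t(\cdot,i)$ is a Borel selection of $\cD_i^{k_t}$.
\item The parameters and depths are deterministic, with $\varepsilon>0$, $0<\tau_2\le4\tau_1$ and $v_0\ge0$. The scaling factors $\varsigma_{m,t},\varsigma_{v,t}>0$ tend to $1$.
\item $0<\eta_t\le1/\max\{\tau_1,\tau_2\}$, $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$.
\item The sequence $\{\theta_t\}$ is almost surely bounded.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:adam}
Let Assumptions~\ref{as:net} and~\ref{as:adam} hold.
\begin{enumerate}
\item If $k_t\to\infty$, then almost surely every cluster point of $\{\theta_t\}$ is a $\cD^\infty$-critical point of the exact loss \eqref{eq:loss}, and $\{\varphi(\theta_t)\}$ converges.
\item For all $B,\delta>0$ there is $\bar k$ such that, for any constant depth $k_t=k\ge\bar k$, almost surely every cluster point of norm at most $B$ is within distance $\delta$ of a $\cD^\infty$-critical point.
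\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adam}. The depths and the step sizes need not be related, and the solver errors need not be summable.

\section{An example where averaging is necessary}

By \eqref{eq:gain} below, $\|J_k\|^2\le k+1+\|Z_0\|^2/\rho$. This order of growth is attained by a strictly feasible conic problem. Hence Theorem~\ref{thm:cons} fails for $\ell_k=1$, and Theorem~\ref{thm:poly} does not extend to curved sets.

\begin{proposition}\label{prop:ex}
Let $\cK=\{s\in\R^4 ~|~ s_1\ge\|(s_2,s_3)\|,\ s_4\ge0\}$, $Ay=(y_1,y_2,y_3/\sqrt2,y_3/\sqrt2)$, $\rho=1$ and $z_0=Ax+(0,0,1,-1)$. There are inputs $x^{(k)}\to(-1,1,0)$, $k\ge14$, near which the $k$th iterate $y_k(\cdot)$ is smooth and for which
\[
\|y_k'(x^{(k)})\|\ge\frac{\sqrt{k/12}-1}{10\sqrt2}.
\]
\end{proposition}

\begin{proof}
Since $A^\top A=I$ and $A^\top z_0=x$, induction gives $A^\top z_j=x$, $y_j=A^\top s_j$ and $z_{j+1}=z_j-(I-AA^\top)s_j$. For $x=(x_1,1,t/\sqrt2)$ we thus have $z_j=(x_1,1,c_j,t-c_j)$ with $c_0=1+t/2$. Write $q=\sqrt{1+c^2}$ and $g(c,x_1)=\frac c2(1+x_1/q)$. As long as $\sqrt{1+c_j^2}>|x_1|$, the formula for the projection onto the second-order cone gives
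\[
c_{j+1}=c_j-\tfrac12g(c_j,x_1)+\tfrac12(t-c_j)_+,\qquad \sqrt2\,(y_j)_3=g(c_j,x_1)+(t-c_j)_+ .
\]
For $x_1=-1$ and $0<c\le3/2$ we have $1<q\le2$, and therefore
\[
\frac{c^3}{24}\le\frac g2=\frac{c^3}{4q(q+1)}\le\min\Big\{\frac{c^3}8,\frac c4\Big\},\qquad
0\le\partial_cg=\frac{1-q^{-3}}2\le\min\Big\{\frac12,\frac{3c^2}4\Big\},\qquad
\partial_{x_1}g\ge\frac c4 .
\]

First omit the term $(t-c_j)_+$, and let $x_1=-1$ and $t\in[0,1]$. Then $c_j$ is positive and strictly decreasing, with $c_{j+1}^{-2}\ge c_j^{-2}+1/12$ and $c_{j+1}^{-1}\le c_j^{-1}+c_j/6$. In particular $c_j\le\sqrt{12/j}$. For $k\ge14$, the intermediate value theorem gives $t=t_k\in(0,1)$ with $t=(c_{k-1}+c_k)/2$, and $t_k\to0$. At $x^{(k)}=(-1,1,t_k/\sqrt2)$ the omitted term indeed vanishes for $j<k$, while $c_k<t_k$. Moreover, $\PK$ is smooth near $z_0,\dots,z_k$.

Let $p_j=-\partial c_j/\partial x_1$. Then $p_0=0$, $p_j\ge0$, and $p_{j+1}\ge(1-\frac38c_j^2)p_j+c_j/8$ for $j<k$. If $p_j\ge\frac15(c_j^{-1}-1)$, as is the case for $j=0$, then
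\[
p_{j+1}\ge\tfrac15(c_j^{-1}-1)+\tfrac1{20}c_j\ge\tfrac15(c_{j+1}^{-1}-1).
\]
Hence $\sqrt2\,\partial(y_k)_3/\partial x_1=(1-\partial_cg)p_k+\partial_{x_1}g\ge p_k/2\ge(\sqrt{k/12}-1)/10$.
\end{proof}

\section{Conclusion and discussion}

Backpropagation through averaged ADMM obeys the conservative chain rule in the limit of infinite depth, for every feasible semi-algebraic convex constraint and every definable one with a H\"older error bound. This gives unrolled layers the kind of training guarantee that \cite{ygy} established for exact polyhedral layers.

The results concern correctness. They do not reduce the memory cost of unrolling, the outputs are feasible only in the limit, and the constants in \eqref{eq:main} are not effective. Trainable constraint data are not covered. We also do not know whether Theorem~\ref{thm:adam} holds for linear constraints with $\ell_k=1$. In that case the limiting field is conservative, but we have not shown that its set of critical values has empty interior.

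\appendix

\section{Preliminaries}

\subsection{Stratifications}

A stratification is \emph{regular} if it satisfies Whitney's condition (a), that is, $\dist(h,T_{x'})\to0$ as $x'\to x$, for every $x$ and $h\in T_x$.

\begin{lemma}[Section 4 of \cite{vdm}]\label{lem:strat}
\begin{enumerate}
\item For any finite family of definable subsets of $\R^n$, there is a regular stratification in which each of them is a union of strata.
\item For any stratification of $\R^n\times\R^l$, there is a stratification of $\R^n$ such that, for all $(x,q)$ and $h\in T_x$, the space $T_{(x,q)}$ contains a vector of the form $(h,v)$.
\end{enumerate}
\end{lemma}

For the second statement, take a $C^1$ cell decomposition refining the given stratification. Each cell projects submersively onto a cell of $\R^n$.

\subsection{Conservative mappings}

\begin{definition}[\cite{bp}]
Let $f:\R^n\to\R^l$ be locally Lipschitz. A locally bounded mapping $\cJ:\R^n\rightrightarrows\R^{l\times n}$ with nonempty values and closed graph is \emph{conservative} for $f$ if, for every absolutely continuous curve $\gamma:[0,1]\to\R^n$ and almost every $t$,
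\[
\tfrac{d}{dt}f(\gamma(t))=J\dot\gamma(t)\quad\text{for all }J\in\cJ(\gamma(t)).
\]
For $l=1$ it is called a conservative field.
\end{definition}

\begin{lemma}[\cite{bp,ddkl}]\label{lem:bp}
\begin{enumerate}
\item Conservativity and definability are preserved by the chain rule, sums and pointwise convex hulls.
\item A locally Lipschitz definable mapping $f$ is directionally differentiable, $\partial_Cf$ is definable and conservative for $f$, and $f'(x;h)\in\partial_Cf(x)h$.
\item If $f$ and its conservative mapping $\cJ$ are definable, there is a stratification such that $Jh=f'(x;h)$ for all $x$, $h\in T_x$ and $J\in\cJ(x)$. If also $l=1$, the set $\{f(x) ~|~ 0\in\cJ(x)\}$ is finite.
\item For any stratification and absolutely continuous curve $\gamma$, we have $\dot\gamma(t)\in T_{\gamma(t)}$ for almost every $t$.
\end{enumerate}
\end{lemma}

The third statement consists of Theorems 4 and 5 of \cite{bp}, the former applied to each row.

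\subsection{Lipschitz selections}

\begin{lemma}[Theorem 1.1 of \cite{fs}]\label{lem:fs}
For each $d$ there is a constant $c_d$ with the following property. Let $F$ assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^d$ points has an $L$-Lipschitz selection, then $F$ has a $c_dL$-Lipschitz selection.
\end{lemma}

\subsection{Stochastic approximation}

The next lemma is Theorem 3.6 and Proposition 3.27 of \cite{bhs}, applied to the piecewise affine interpolation of the sequence.

\begin{lemma}\label{lem:bhs}
Let $F$ be a bounded set-valued mapping with closed graph and nonempty convex values. Let $X_{t+1}=X_t+\eta_t(f_t+e_t)$, where $X_t,f_t,e_t$ are bounded, $0<\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that $\dist((X_t,f_t),\graph F)\to0$ and, for every $T>0$,
\begin{equation}\label{eq:noise}
\lim_{t\to\infty}\ \sup\Big\{\Big\|\sum_{i=t}^{s}\eta_ie_i\Big\| ~\Big|~ \sum_{i=t}^{s}\eta_i\le T\Big\}=0 .
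\end{equation}
Let $W$ be continuous and nonincreasing along the solutions of $\dot X\in F(X)$. Let $\Lambda$ be a set such that $W(\Lambda)$ has empty interior and $W(X(s))<W(X(0))$ for all $s>0$ whenever $X(0)\notin\Lambda$. Then all cluster points of $\{X_t\}$ lie in $\Lambda$, and $W$ is constant on them.
\end{lemma}

Condition \eqref{eq:noise} holds almost surely if $\{e_t\}$ is a uniformly bounded martingale difference sequence and the steps are deterministic with $\eta_t\log t\to0$ \cite[Proposition 1.4 and Remark 1.5]{bhs}.

\section{Details of Theorem \ref{thm:est}}\label{app:est}

\subsection{Supporting lemmas}

Call a tuple $(\xi,w,\sigma,\zeta,\omega)$ \emph{admissible} if
\[
\zeta=H\big(\xi+A^\top(2\sigma-w)\big),\qquad \omega=A\zeta-\sigma .
\]
Admissible tuples form a linear space, which contains $(x,z_j,s_j,y_j,r_j)$. For a matrix $V$, define the linear mappings
\[
Y_V(w,\xi):=H\big(\xi+A^\top(2V-I)w\big),\qquad R_V(w,\xi):=AY_V(w,\xi)-Vw .
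\]
Then \eqref{eq:ad} reads $J_jh=Y_{V_j}(Z_jh,h)$ and $Z_{j+1}h=Z_jh+\rho R_{V_j}(Z_jh,h)$. The first lemma is the usual Douglas--Rachford energy identity, with the variation of the input retained.

\begin{lemma}\label{lem:energy}
Every admissible tuple satisfies $\xi-\zeta=A^\top(w-\sigma+\omega)$ and
\begin{equation}\label{eq:id}
\|w+\rho\omega\|^2=\|w\|^2+2\rho\ip{\xi-\zeta}{\zeta}-\rho(2-\rho)\|\omega\|^2-2\rho\ip{\sigma}{w-\sigma}.
\end{equation}
In particular, if $V$ is symmetric and $0\preceq V\preceq I$, then
\begin{equation}\label{eq:diss}
\|w+\rho R_V(w,\xi)\|^2+\rho\|Y_V(w,\xi)\|^2\le\|w\|^2+\rho\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first formula follows by multiplying the equation for $\zeta$ by $H^{-1}$. Since $A\zeta=\sigma+\omega$, it gives $\ip{\xi-\zeta}{\zeta}=\ip{w-\sigma}{\sigma}+\ip{w}{\omega}+\|\omega\|^2$. Substituting for $\ip{w}{\omega}$ in $\|w+\rho\omega\|^2$ yields \eqref{eq:id}. For \eqref{eq:diss}, take $\sigma=Vw$ and use $\ip{Vw}{w-Vw}\ge0$ and $2\ip{\xi-\zeta}{\zeta}\le\|\xi\|^2-\|\zeta\|^2$.
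\end{proof}

Summing \eqref{eq:diss} along \eqref{eq:ad} gives, for every $h$,
\begin{equation}\label{eq:gain}
\sum_{j<k}\|J_jh\|^2\le k\|h\|^2+\rho^{-1}\|Z_0h\|^2 .
\end{equation}

The second lemma shows that the residuals decay faster than $j^{-1/2}$, even without multipliers.

\begin{lemma}\label{lem:forward}
Let Assumption~\ref{as:set} hold, $0\le a<\alpha/(2-\alpha)$ and $B>0$. There is $C$ such that, whenever $\|x\|,\|z_0\|\le B$,
\[
\|y_j-\PP(x)\|\le C(j+1)^{-a/2},\qquad \|r_j\|\le C(j+1)^{-(1+a)/2}\qquad(j\ge0).
\]
\end{lemma}

\begin{proof}
Put $y^*=\PP(x)$ and $u_j=y_j-y^*$. All constants are independent of $j$, $x$ and $z_0$.

\emph{Step 1: a decreasing energy.} Apply \eqref{eq:id} to the difference of the tuples at steps $j+1$ and $j$. Since $\PK$ is firmly nonexpansive,
\begin{equation}\label{eq:consec}
\rho(2-\rho)\|r_{j+1}-r_j\|^2+2\rho\|y_{j+1}-y_j\|^2\le\rho^2\big(\|r_j\|^2-\|r_{j+1}\|^2\big).
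\end{equation}
In particular, $\|r_j\|$ is nonincreasing. Consider the duality gap
\[
\Gamma(\lambda):=\tfrac12\|x-A^\top\lambda-y^*\|^2+\sup_{s\in\cK}\ip{\lambda}{s-Ay^*},
\]
which is a convex function. For $\lambda=\lambda_j$ the supremum is attained at $s_j$, and its value is $\beta_j:=\ip{\lambda_j}{s_j-Ay^*}\ge0$. Lemma~\ref{lem:energy} gives $x-A^\top\lambda_j=y_j+A^\top r_j$. With $G=I+AA^\top$, it follows that
\[
\Gamma(\lambda_j)=\tfrac12\|u_j+A^\top r_j\|^2+\beta_j,\qquad -Gr_j=s_j-A(x-A^\top\lambda_j)\in\partial\Gamma(\lambda_j).
\]
Next, $\lambda_{j+1}-\lambda_j=\rho r_{j+1}-v_j$, where $v_j=(\rho-1)(r_{j+1}-r_j)+A(y_{j+1}-y_j)$. The subgradient inequality, Young's inequality and \eqref{eq:consec} give a constant $c_1>0$ with
\[
\Gamma(\lambda_j)-\Gamma(\lambda_{j+1})\ge\ip{Gr_{j+1}}{\rho r_{j+1}-v_j}\ge\tfrac\rho2\|r_{j+1}\|^2-c_1\big(\|r_j\|^2-\|r_{j+1}\|^2\big).
\]
Hence $E_j:=\Gamma(\lambda_j)+(c_1+\rho/2)\|r_j\|^2$ satisfies
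\begin{equation}\label{eq:descent}
E_{j+1}\le E_j-\tfrac\rho2\|r_j\|^2 .
\end{equation}
Also, $E_j$ lies between two positive multiples of $\|u_j\|^2+\|r_j\|^2+\beta_j$. As $E_0\le C$, the points $y_j$ stay in a fixed bounded set.

\emph{Step 2: using the error bound.} The tuple $(y^*,Ay^*,Ay^*,y^*,0)$ is admissible. Subtract it from the tuple at step $j$ and apply \eqref{eq:id}:
\[
\|z_{j+1}-Ay^*\|^2+\rho(2-\rho)\|r_j\|^2+2\rho\|u_j\|^2+2\rho\beta_j=\|z_j-Ay^*\|^2+2\rho\ip{x-y^*}{u_j}.
\]
The vector $x-y^*$ is normal to $\cP$ at $y^*$, and $\dist(Ay_j,\cK)\le\|r_j\|$. Thus
\[
\ip{x-y^*}{u_j}\le\|x-y^*\|\dist(y_j,\cP)\le C\|r_j\|^\alpha .
\]
Summing and using the monotonicity of $E_j$, we obtain
\begin{equation}\label{eq:sumE}
(k+1)E_k\le\sum_{j\le k}E_j\le C\Big(1+\sum_{j\le k}\|r_j\|^\alpha\Big).
\end{equation}

\emph{Step 3: bootstrapping.} Suppose that $E_j\le C(j+1)^{-a'}$ for some $a'\in[0,1)$, as is true for $a'=0$. Summing \eqref{eq:descent} from $\lfloor j/2\rfloor$ to $j$ gives $\|r_j\|\le C(j+1)^{-(1+a')/2}$. By \eqref{eq:sumE}, the supposition then holds with $a'$ replaced by $\alpha(1+a')/2<1$. Starting from $0$, these exponents increase to $\alpha/(2-\alpha)$, so they exceed $a$ after finitely many steps. Since $\|u_j\|^2\le CE_j$, both bounds follow.
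\end{proof}

The third lemma says that a definable configuration can follow a tangential motion of the input, with each coordinate moving at a speed almost proportional to its own size.

\begin{lemma}\label{lem:lift}
Let $\Sigma\subseteq\R^n\times\R^l$ be definable and let $\kappa\in(0,1)$ be rational. There is a stratification of $\R^n$ with the following property. For every $x$, $h\in T_x$ and $\delta>0$, there are a constant $L$ and a neighborhood $U$ of $x$ such that each $(x',q)\in\Sigma$ with $x'\in U$ lies on a $C^1$ curve in $\Sigma$ whose velocity $(\xi,\dot q)$ at that point satisfies
\begin{equation}\label{eq:lift}
\|\xi-h\|\le\delta,\qquad |\dot q_i|\le L\big(|q_i|^{1-\kappa}+|q_i|^{1+\kappa}\big)\quad(1\le i\le l).
\end{equation}
If the stratum of $x$ is open, one may take $\delta=0$. Every refinement has the same property.
\end{lemma}

\begin{proof}
The function $\psi(t)=\operatorname{sgn}(t)|t|^\kappa/(1+|t|^\kappa)$ is a semi-algebraic homeomorphism from $\R$ onto $(-1,1)$. Its inverse is $C^1$, and
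\begin{equation}\label{eq:psi}
(\psi^{-1})'(\psi(t))=\kappa^{-1}|t|^{1-\kappa}(1+|t|^\kappa)^2\le2\kappa^{-1}\big(|t|^{1-\kappa}+|t|^{1+\kappa}\big).
\end{equation}
Let $\widehat\Sigma=\{(x,\psi(q)) ~|~ (x,q)\in\Sigma\}$, with $\psi$ applied coordinatewise. Take a regular stratification of $\R^{n+l}$ in which $\widehat\Sigma$ is a union of strata. Then take the stratification of $\R^n$ given by Lemma~\ref{lem:strat}(2).

Fix $x$, $h\in T_x$ and $\delta>0$. For each $P\in\{x\}\times[-1,1]^l$, choose $(h,v_P)\in T_P$. By regularity, $P$ has an open neighborhood on which every tangent space $T_{P'}$ contains a vector within distance $\delta$ of $(h,v_P)$. By compactness, finitely many of these neighborhoods cover $U\times[-1,1]^l$ for some neighborhood $U$ of $x$. So there is $L'$ such that every $P'\in\widehat\Sigma$ above $U$ admits $(\xi,v)\in T_{P'}$ with $\|\xi-h\|\le\delta$ and $\|v\|\le L'$.

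If the stratum of $x$ is open, apply this to the $n$ coordinate vectors with $\delta=1/(2n)$. At each $P'$, the resulting vectors $\xi$ are the columns of a matrix $\Xi$ with $\|\Xi-I\|\le1/2$. Combining the $n$ tangent vectors with the coefficients $\Xi^{-1}h$ gives $\xi=h$, with $v$ still uniformly bounded.

Finally, take a $C^1$ curve in the stratum of $P'$ with velocity $(\xi,v)$. It lies in $\widehat\Sigma$. Applying $\psi^{-1}$ and \eqref{eq:psi} gives \eqref{eq:lift}. A refinement only shrinks the spaces $T_x$ and the union of the open strata, so it inherits the property.
\end{proof}

\subsection{The proof of Theorem \ref{thm:est}}

\begin{proof}
Choose $a<\alpha/(2-\alpha)$ and a rational $\kappa\in(0,1)$ with $b+\kappa\le a/2$. Note that $a<1$.

\emph{Step 1: the stratification.} By Lemma~\ref{lem:bp}(3), there is a stratification of $\R^d$ such that
\begin{equation}\label{eq:var}
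Vw=\PK'(z;w)\quad\text{for all }z,\ w\in T_z,\ V\in\cV(z).
\end{equation}
Put $D=2^d$. For each $D$-tuple $(S_1,\dots,S_D)$ of its strata, let $\Sigma$ be the set of all pairs $(x,q)$ in which $q$ lists the vectors
\begin{equation}\label{eq:list}
z^i,\qquad z^i-z^{i'},\qquad R(z^i,x),\qquad Y(z^i,x)-\PP(x)\qquad(1\le i,i'\le D)
\end{equation}
for some $z^1\in S_1,\dots,z^D\in S_D$. These are finitely many definable sets. Apply Lemma~\ref{lem:lift} to each and take a common refinement. This is the required stratification.

Fix $x$, $h\in T_x$, $\delta$ and $B$, where $\delta=0$ is allowed on an open stratum. Take $L$ and a bounded neighborhood $U$ that work for all the sets $\Sigma$. Fix $k\ge1$ and a run with input $x'\in U$, and put $u_j=y_j-\PP(x')$. From now on, constants do not depend on $k$ or on the run.

\emph{Step 2: any $2^d$ iterates can be moved together.} Take $D$ indices from $\{0,\dots,k\}$, with repetitions allowed. The corresponding iterates define a point $(x',q)$ of one of the sets $\Sigma$. The vectors $r_j$ and $u_j$ are bounded by Lemma~\ref{lem:forward}, so every coordinate of $q$ is at most $Ck$ in absolute value. For $0\le t\le Ck$, separating the cases $t\le1/k$ and $t>1/k$ gives
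\[
t^{1-\kappa}+t^{1+\kappa}\le C'k^\kappa(t+1/k).
\]
Consider the curve supplied by Lemma~\ref{lem:lift}. Let $\xi$ be the velocity of the input and $w_j$ the velocity of $z_j$, for each selected index $j$. A repeated index receives a single velocity, by \eqref{eq:lift} applied to a zero difference.

Each $z_j$ moves within its own stratum. By \eqref{eq:var}, the velocities of the vectors in \eqref{eq:list} are therefore
\[
w_j,\qquad w_j-w_{j'},\qquad R_{V_j}(w_j,\xi),\qquad Y_{V_j}(w_j,\xi)-\PP'(x';\xi).
\]
Moreover, $\|\PP'(x';\xi)-\PP'(x';h)\|\le\delta$, since $\PP$ is nonexpansive. Hence there is a constant $C_0$ such that, with $L_k:=C_0k^\kappa$,
\begin{equation}\label{eq:pair}
\|w_j-w_{j'}\|\le L_k\big(\|z_j-z_{j'}\|+1/k\big),
\end{equation}
and the pair $(w,\xi)=(w_j,\xi)$ satisfies
\begin{equation}\label{eq:Fj}
\begin{gathered}
\|\xi-h\|\le\delta,\qquad \|w\|\le L_k(\|z_j\|+1),\qquad \|R_{V_j}(w,\xi)\|\le L_k(\|r_j\|+1/k),\\
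\|Y_{V_j}(w,\xi)-\PP'(x';h)\|\le\delta+L_k(\|u_j\|+1/k).
\end{gathered}
\end{equation}

\emph{Step 3: all iterates can be moved together.} Let $F(j)$ be the set of $w\in\R^d$ for which \eqref{eq:Fj} holds with some $\xi$. It is the projection of a compact convex set, and it is nonempty by Step 2. Equip $\{0,\dots,k\}$ with the metric in which the distance between $j<j'$ is
\[
\sum_{i=j}^{j'-1}\big(\rho\|r_i\|+1/k\big)\ \ge\ \|z_j-z_{j'}\|+1/k .
\]
By \eqref{eq:pair}, $F$ has an $L_k$-Lipschitz selection on every set of at most $2^d$ indices. Lemma~\ref{lem:fs} now gives pairs $(w_j,\xi_j)$, $0\le j\le k$, which satisfy \eqref{eq:Fj} and
\begin{equation}\label{eq:slow}
\|w_{j+1}-w_j\|\le c_dL_k\big(\rho\|r_j\|+1/k\big).
\end{equation}

\emph{Step 4: comparison with AD.} Put $\zeta_j=Y_{V_j}(w_j,\xi_j)$, $\omega_j=R_{V_j}(w_j,\xi_j)$ and
\[
e_j=Z_jh-w_j,\qquad \tilde e_j=Z_{j+1}h-w_j-\rho\omega_j .
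\]
By linearity, $Y_{V_j}(e_j,h-\xi_j)=J_jh-\zeta_j$ and $e_j+\rho R_{V_j}(e_j,h-\xi_j)=\tilde e_j$. Hence \eqref{eq:diss}, \eqref{eq:Fj} and \eqref{eq:slow} give
\[
\|\tilde e_j\|^2+\rho\|J_jh-\zeta_j\|^2\le\|e_j\|^2+\rho\delta^2,\qquad
\|e_{j+1}-\tilde e_j\|\le CL_k(\|r_j\|+1/k).
\]
Define
\[
\Theta_j:=\Big(\|e_j\|^2+\rho\sum_{i<j}\|J_ih-\zeta_i\|^2+\rho(k-j)\delta^2\Big)^{1/2}.
\]
The first inequality and the triangle inequality give $\Theta_{j+1}\le\Theta_j+\|e_{j+1}-\tilde e_j\|$. Since $\|e_0\|\le CL_k$, summation yields
\[
\Big(\sum_{j<k}\|J_jh-\zeta_j\|^2\Big)^{1/2}\le\sqrt k\,\delta+CL_k\Big(1+\sum_{j<k}\|r_j\|\Big).
\]
Combining this with the last bound in \eqref{eq:Fj}, the left side of \eqref{eq:main} is at most
\[
2\delta+Ck^{\kappa-1/2}\Big(1+\sum_{j<k}\|r_j\|+\Big(\sum_{j<k}\|u_j\|^2\Big)^{1/2}\Big).
\]
By Lemma~\ref{lem:forward}, the expression in the outer parentheses is at most $Ck^{(1-a)/2}$. The total is therefore at most $2\delta+Ck^{\kappa-a/2}\le2\delta+Ck^{-b}$. Replacing $\delta$ by $\delta/2$ finishes the proof.
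\end{proof}

\section{Details of Theorem \ref{thm:cons}}\label{app:cons}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:crit}
Let Assumptions~\ref{as:set} and~\ref{as:V} hold, and suppose that the sets $\cJ^k(x)$ are bounded uniformly in $k$ and $x$. Suppose that, for some stratification and all $x$ and $h\in T_x$,
\begin{equation}\label{eq:crit}
\sup_{J\in\cJ^k(x')}\|Jh-\PP'(x';h)\|\to0\quad\text{as }k\to\infty,\ x'\to x .
\end{equation}
Then $\cJ^\infty$ is conservative for $\PP$ and is contained in a definable conservative mapping for $\PP$.
\end{lemma}

\begin{proof}
Refine the stratification so that it is regular and Lemma~\ref{lem:bp}(3) holds for $\partial_C\PP$. The mapping $\partial_C\PP$ is bounded with closed graph, and $\PP'(x';h')\in\partial_C\PP(x')h'$. Consequently,
\begin{equation}\label{eq:cont}
\PP'(x';h')\to\PP'(x;h)\quad\text{as }(x',h')\to(x,h),\ \text{whenever }h\in T_x .
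\end{equation}
Let $c$ be the uniform bound, and define
\[
\mathcal G(x):=\{J ~|~ \|J\|\le c,\ Jh=\PP'(x;h)\text{ for all }h\in T_x\}.
\]
This mapping is definable. By \eqref{eq:crit} and \eqref{eq:cont}, it contains $\cJ^\infty$. The latter has nonempty values by boundedness, and closed graph by a diagonal argument.

Let $x^{(i)}\to x$ and $J^{(i)}\to J$ with $J^{(i)}\in\mathcal G(x^{(i)})$. For $h\in T_x$, regularity gives $h^{(i)}\in T_{x^{(i)}}$ tending to $h$. By \eqref{eq:cont},
\[
Jh=\lim_i J^{(i)}h^{(i)}=\lim_i\PP'(x^{(i)};h^{(i)})=\PP'(x;h).
\]
So $\mathcal G$ has closed graph. Along an absolutely continuous curve, for almost every $t$, we have $\dot\gamma(t)\in T_{\gamma(t)}$ and $\frac d{dt}\PP(\gamma(t))=\PP'(\gamma(t);\dot\gamma(t))$. Thus $\mathcal G$ is conservative, and so is $\cJ^\infty$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:cons}}

\begin{proof}
Lemma~\ref{lem:forward} gives $\Pi^k\to\PP$ uniformly on bounded sets. This holds for any window lengths, since a tail mean of a decreasing sequence is at most its full mean. For $J\in\cJ^k(x')$ and any vectors $h,\zeta$, Jensen's inequality gives
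\[
\|Jh-\zeta\|^2\le\frac1{\nu k}\sum_{j<k}\|J_jh-\zeta\|^2 .
\]
With $\zeta=0$, the bound in the first statement follows from \eqref{eq:gain}. With $\zeta=\PP'(x';h)$, Theorem~\ref{thm:est} gives \eqref{eq:crit}, and Lemma~\ref{lem:crit} proves the second statement.

For the third statement, refine the stratification of Theorem~\ref{thm:est} so that $\PP$ is $C^1$ on each stratum. On the open strata, apply \eqref{eq:main} with $\delta=0$ to the coordinate vectors. The remaining strata form a closed definable set of dimension less than $n$.
\end{proof}

\section{Details of Theorem \ref{thm:poly}}\label{app:poly}

\subsection{Supporting lemma}

The first assertion below is a quantitative finite-dimensional form of the theorem of Amemiya and Ando \cite{aa}. For projections onto affine subspaces, the second is due to Meshulam \cite{meshulam}. We include a proof in the form that we need.

\begin{lemma}\label{lem:words}
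Let $F_i(v)=M_iv+c_i$, $i\in\mathcal I$, be finitely many affine mappings of $\R^d$, each of which has a fixed point. Suppose that $\|M_iv\|^2\le\|v\|^2-\mu\|v-M_iv\|^2$ for some $\mu>0$ and all $i,v$. For a finite word $\mathbf i$ over $\mathcal I$, let $M_{\mathbf i}$ and $F_{\mathbf i}$ be the compositions in which the letters are applied in order. There is $C$ such that, for all $\mathbf i$ and $v$,
\[
\|v-M_{\mathbf i}v\|^2\le C\big(\|v\|^2-\|M_{\mathbf i}v\|^2\big),\qquad \|F_{\mathbf i}(0)\|\le C .
\]
In particular, $M_{i_k}\cdots M_{i_1}v$ converges for every infinite sequence of letters.
\end{lemma}

\begin{proof}
We use induction on $|\mathcal I|$, the empty case being trivial. Words that omit a letter are covered by the induction hypothesis. Call a word a \emph{block} if it contains every letter and no proper prefix does. Let $S=\bigcap_i\ker(I-M_i)$.

Let $\mathbf i$ be a block and $E=\|v\|^2-\|M_{\mathbf i}v\|^2$. Each letter $i$ follows some proper prefix $\mathbf j$, possibly empty. Norms do not increase along the word, so $\|v-M_{\mathbf j}v\|^2\le CE$ and $\mu\|(I-M_i)M_{\mathbf j}v\|^2\le E$. Hence $\|(I-M_i)v\|^2\le C'E$ for every $i$. Since $\max_i\|(I-M_i)\,\cdot\,\|$ is a seminorm with kernel $S$, we get
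\begin{equation}\label{eq:block}
\dist(v,S)^2\le C''\big(\|v\|^2-\|M_{\mathbf i}v\|^2\big).
\end{equation}
A word containing every letter begins with a block, so it also satisfies \eqref{eq:block}. As $\|v-M_{\mathbf i}v\|\le2\dist(v,S)$, the first inequality follows.

A nonexpansive matrix and its transpose have the same fixed vectors, so the range of $I-M_i$ lies in $S^\perp$. This range contains $c_i$, because $F_i$ has a fixed point. Thus every $F_i$ preserves $S^\perp$. By \eqref{eq:block}, the linear parts of all blocks contract $S^\perp$ by a common factor $\vartheta<1$. By induction, there is $C_1$ with $\|F_{\mathbf i}(0)\|\le C_1$ for all words that omit a letter and for all blocks. Every word is a concatenation of blocks followed by a word that omits a letter. Therefore $\|F_{\mathbf i}(0)\|\le C_1/(1-\vartheta)+C_1$.

For the last assertion, the norms converge, so the first inequality makes the sequence Cauchy.
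\end{proof}

\subsection{The proof of Theorem \ref{thm:poly}}

\begin{proof}
We use three properties of $\partial_{HS}\PK$. By definition, its values lie in a fixed finite set of orthogonal projectors. Every $z$ has a neighborhood on which $\partial_{HS}\PK(z')\subseteq\partial_{HS}\PK(z)$ \cite[Lemma 2.1]{hs}. Finally, it is semi-algebraic and conservative for $\PK$ \cite[Theorem 2]{ygy}. It suffices to treat the largest rule $\cV=\conv\partial_{HS}\PK$.

\emph{Step 1: boundedness.} Write $w+\rho R_V(w,h)=M_Vw+\rho AHh$. By \eqref{eq:id}, $M_V$ satisfies the inequality in Lemma~\ref{lem:words} with $\mu=(2-\rho)/\rho$.

Let $V$ be an orthogonal projector, and let $\zeta$ be the projection of $h$ onto $\ker((I-V)A)$. Then $h-\zeta=A^\top\lambda$ for some $\lambda\in\ker V$. The vector $w=A\zeta+\lambda$ satisfies $Y_V(w,h)=\zeta$ and $R_V(w,h)=0$, so it is a fixed point. Lemma~\ref{lem:words}, applied for each coordinate vector $h$, now bounds $Z_k$ uniformly over all choices of HS-Jacobians. Since $Z_k$ is affine in each $V_j$ separately, the same bound holds for convex combinations.

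Hence all $Z_k$ and $J_k$ are uniformly bounded. By the chain rule along segments, the mappings $x\mapsto z_k(x)$ have a common Lipschitz constant.

\emph{Step 2: the limit of the states.} The constraints are linear, so each $x$ has a multiplier $\lambda^*$, and $A\PP(x)+\lambda^*$ is a zero of $R(\cdot,x)$. By \eqref{eq:id}, the distance from $z_k(x)$ to each zero is nonincreasing. Since $r_k\to0$, the sequence converges to a zero $\bar z(x)$. The mapping $\bar z$ is Lipschitz by Step 1, and
\begin{equation}\label{eq:fix}
R(\bar z(x),x)=0,\qquad Y(\bar z(x),x)=\PP(x).
\end{equation}

\emph{Step 3: derivatives along a curve.} Let $\gamma$ be absolutely continuous. Apply the conservativity of $\cV$ to the countably many curves $z_k\circ\gamma$ and $\bar z\circ\gamma$, and differentiate \eqref{eq:fix}. For almost every $t$, write $x=\gamma(t)$, $h=\dot\gamma(t)$, and let $\dot z_k$, $w$, $\zeta$ be the derivatives at $t$ of $z_k\circ\gamma$, $\bar z\circ\gamma$, $\PP\circ\gamma$. Then $\dot z_k=Z_kh$ for every $k$ and every run at $x$, and
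\begin{equation}\label{eq:common}
R_V(w,h)=0,\qquad Y_V(w,h)=\zeta\qquad\text{for all }V\in\cV(\bar z(x)).
\end{equation}
Choose $V_k\in\partial_{HS}\PK(z_k(x))$. For large $k$ we have $V_k\in\cV(\bar z(x))$, and so $\dot z_{k+1}-w=M_{V_k}(\dot z_k-w)$. By Lemma~\ref{lem:words}, $\dot z_k$ converges.

We also have $\|\dot z_k\|\le C\|\dot\gamma(t)\|$. Dominated convergence in $z_k(\gamma(t))=z_k(\gamma(0))+\int_0^t\dot z_k$ shows that the limit equals $w$ for almost every $t$. Fix such a time.

\emph{Step 4: nearby inputs.} Let $\delta>0$. By the common Lipschitz constant, there are $k_0$ and a neighborhood $U$ of $x$ such that $\|\dot z_{k_0}-w\|\le\delta$ and
\[
\cV(z_j(x'))\subseteq\cV(\bar z(x))\qquad(j\ge k_0,\ x'\in U).
\]
Shrink $U$ so that also $\cV(z_j(x'))\subseteq\cV(z_j(x))$ for $j<k_0$. Every run at $x'\in U$ then has $Z_{k_0}h=\dot z_{k_0}$. For $j\ge k_0$, \eqref{eq:common} and $\|M_{V_j}\|\le1$ give $\|Z_jh-w\|\le\delta$. As $\|HA^\top\|\le1$, it follows that
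\[
\|J_jh-\zeta\|=\|HA^\top(2V_j-I)(Z_jh-w)\|\le\delta\qquad(j\ge k_0).
\]
For any window lengths, the total weight of the indices below $k_0$ tends to zero as $k\to\infty$. Thus $\|Jh-\zeta\|\le\delta$ for all $J\in\cJ^\infty(x)$, and letting $\delta\to0$ gives the chain rule. The mapping $\cJ^\infty$ is bounded, with nonempty values and closed graph. It is therefore conservative.

\emph{Step 5: growing windows.} Suppose that $\ell_k\to\infty$. By Steps 1 and 2, the pairs $(z_{k-\ell_k},Z_{k-\ell_k})$ are uniformly bounded for inputs in a bounded set. Apply Theorem~\ref{thm:est} to the run of length $\ell_k$ that starts from this pair. With Jensen's inequality this gives \eqref{eq:crit}, and Lemma~\ref{lem:crit} proves the last assertion.
\end{proof}

\section{Details of Theorem \ref{thm:adam}}\label{app:adam}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:net}
Let Assumption~\ref{as:net} hold. On bounded sets of parameters, the fields $\cD_i^k$ are bounded uniformly in $k$. If $k_l\to\infty$, $\theta^{(l)}\to\theta$ and $g^{(l)}\to g$ with $g^{(l)}\in\cD^{k_l}(\theta^{(l)})$, then $g\in\cD^\infty(\theta)$. The function $\varphi$ takes finitely many values on the $\cD^\infty$-critical points.
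\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forward} and induction along the graph, all node values are bounded uniformly in $k$ on bounded sets of parameters. Along the given sequence, they converge to the node values of the exact network at $\theta$. The node Jacobians are bounded, by Theorems~\ref{thm:cons} and~\ref{thm:poly} and local boundedness. Their cluster points lie in $\cJ^\infty$ at a projection node, by \eqref{eq:limit}, and in the given conservative mapping at any other node.

The output of backpropagation is a fixed polynomial in the entries of these Jacobians. This proves the first two assertions for each $\cD_i^k$, and Carath\'eodory's theorem extends the second to $\cD^k$.

Replacing each $\cJ^\infty$ by a definable conservative mapping that contains it gives a definable conservative field containing $\cD^\infty$. Lemma~\ref{lem:bp}(3) then gives the last assertion.
\end{proof}

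\subsection{The proof of Theorem \ref{thm:adam}}

\begin{proof}
Suppose first that $k_t\to\infty$. It suffices to work, for each integer $B$, on the event $\sup_t\|\theta_t\|\le B$. Let $G$ bound all the fields $\cD_i^k$ on this ball. Each of $m_{t+1}$ and $v_{t+1}$ is a convex combination of its previous value and a bounded vector. So both sequences are bounded, and $v_t\ge0$.

Put $\bar g_t=\frac1N\sum_i\chi_t(\theta_t,i)\in\cD^{k_t}(\theta_t)$. The variables $(g_t-\bar g_t)\mathbf 1_{\{\|\theta_t\|\le B\}}$ are uniformly bounded martingale differences. Hence $e_t=(0,\tau_1(g_t-\bar g_t),0)$ satisfies \eqref{eq:noise} almost surely on our event. By Lemma~\ref{lem:net} and compactness, $\dist((\theta_t,\bar g_t),\graph\cD^\infty)\to0$.

Write $X_t=(\theta_t,m_t,v_t)$ and $X_{t+1}=X_t+\eta_t(f_t+e_t)$. The increments of $m_t$ and $v_t$ tend to zero, and the scaling factors tend to one. Therefore $f_t$ is bounded and $\dist((X_t,f_t),\graph F)\to0$, where
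\[
F(\theta,m,v):=\big\{-(v_++\varepsilon)^{-1/2}\odot m\big\}\times\tau_1\big(\cD^\infty(\theta)-m\big)\times\tau_2\big([0,G^2]^p-v\big).
\]
This mapping is locally bounded, with closed graph and nonempty convex values. We can make it bounded by multiplying it by a positive continuous function that equals $1$ on a large ball. This only changes time along solutions, so we omit the factor.

We use a Lyapunov function of the form introduced in \cite{xiao}. Put $Q_i=((v_i)_++\varepsilon)^{-1/2}$ and
\[
W(\theta,m,v):=\varphi(\theta)+\frac1{2\tau_1}\sum_{i=1}^pQ_im_i^2,\qquad \Lambda:=\{(\theta,0,v) ~|~ 0\in\cD^\infty(\theta)\}.
\]
Along a solution of $\dot X\in F(X)$, at almost every time, $\dot m=\tau_1(g-m)$ for some $g\in\cD^\infty(\theta)$. Conservativity gives $\frac d{ds}\varphi(\theta)=\ip{g}{\dot\theta}$, and we also have $\frac d{ds}(v_i)_+\ge-\tau_2(v_i)_+$. The terms containing $g$ cancel. Since $\tau_2\le4\tau_1$,
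\[
\frac{dW}{ds}\le-\sum_iQ_i^3m_i^2\Big((v_i)_++\varepsilon-\frac{\tau_2}{4\tau_1}(v_i)_+\Big)\le-\varepsilon\sum_iQ_i^3m_i^2 .
\]
If $W$ is constant on an interval $[0,s]$ with $s>0$, then $m=0$ on it. Hence $\theta$ is constant and $0\in\cD^\infty(\theta)$, so $X(0)\in\Lambda$. The set $W(\Lambda)$ is finite by Lemma~\ref{lem:net}. Lemma~\ref{lem:bhs} shows that all cluster points lie in $\Lambda$ and that $W$ is constant on them. Since $W=\varphi$ on $\Lambda$, the first statement follows.

For a constant depth $k$, the unrolled loss is definable and $\cD^k$ is a definable conservative field for it. The same argument shows that almost surely all cluster points are $\cD^k$-critical. If the second statement failed, there would be $k_l\to\infty$ and $\cD^{k_l}$-critical points of norm at most $B$, none within distance $\delta$ of a $\cD^\infty$-critical point. By Lemma~\ref{lem:net}, a subsequence converges to a $\cD^\infty$-critical point, which is a contradiction.
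\end{proof}

\end{document}
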